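# Efficient Monte Carlo Integration With Geometrically Ergodic Metropolis-Hastings Samplers

Claude

*Autonomous unpublished manuscript*

Tan (2006) proved that, for an independence Metropolis-Hastings sampler, weighting all the proposals is asymptotically at least as accurate as averaging along the chain. We extend this comparison to every geometrically ergodic Metropolis-Hastings sampler with proposal densities and to every square-integrable function. The extension needs a new estimator, because Tan's can lose to the chain average by an arbitrarily large factor. Our estimator is calibrated to the fact that each proposal density integrates to one, and it uses no extra evaluations of the target. Its asymptotic variance is at most that of the chain average, and is the smallest possible for a regular estimator when the baseline measure is treated as unknown. In that model and for these samplers, we also answer Tan's question of when the normalizing constant can be estimated faster than at the rate $n^{-1/2}$. For rejection sampling, we find the exact asymptotic loss of Rao-Blackwellization relative to importance sampling.

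**Key Words:** Control variates; Convolution theorem; Importance sampling; Normalizing constant; Rao-Blackwellization; Super-efficiency.

## 1. INTRODUCTION

Let $\mu_0$ be a $\sigma$-finite baseline measure on a standard Borel space $\mathcal X$, and let $q$ be a nonnegative function with $0<Z=\int q\,d\mu_0<\infty$. We wish to compute $Z$ and expectations $E_p(\varphi)$ under the density $p=q/Z$. We exclude the trivial case where the target is a point mass, and write $\varphi^\dagger=\varphi-E_p(\varphi)$. Integrals are taken against $\mu_0$ unless another measure is shown.

A Metropolis-Hastings sampler is specified by jointly measurable probability densities $\rho(y;x)$ in $y$. Its $t$th iteration has two steps:

- *Draw $y_t$ from $\rho(\cdot\,;x_{t-1})$;*
- *set $x_t=y_t$ with probability $1\wedge\dfrac{q(y_t)\rho(x_{t-1};y_t)}{q(x_{t-1})\rho(y_t;x_{t-1})}$, and $x_t=x_{t-1}$ otherwise.*

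The crude Monte Carlo estimator is the ergodic average
$$\frac1n\sum_{t=1}^n\varphi(x_t).\tag{1.1}$$
Following Kong et al. (2003), Tan (2006, 2008) regarded the baseline measure as an unknown parameter and obtained the likelihood estimator
$$\tilde E(\varphi)=\sum_{t=1}^n\frac{\varphi(y_t)q(y_t)}{\sum_{j=1}^n\rho(y_t;x_{j-1})}\Big/\sum_{t=1}^n\frac{q(y_t)}{\sum_{j=1}^n\rho(y_t;x_{j-1})}.\tag{1.2}$$
In the independence case $\rho(\cdot\,;x)\equiv\rho$, this is importance sampling. Theorem 3 of Tan (2006) states that its asymptotic variance is then at most that of (1.1), provided $q/\rho$ is bounded. For independence samplers, essential boundedness of $q/\rho$ is equivalent to geometric ergodicity (Mengersen and Tweedie 1996). Deligiannidis and Lee (2018) proved the comparison without boundedness, again for independence samplers.

Less is known for state-dependent proposals. Rudolf and Sprungk (2020) proved a central limit theorem for the weights $q(y_t)/\rho(y_t;x_{t-1})$. Schuster and Klebanov (2021) proved one for an idealized form of (1.2). Neither result guarantees an improvement on (1.1), and waste recycling can increase the variance (Delmas and Jourdain 2009). Rao-Blackwellization (Casella and Robert 1996; Douc and Robert 2011) does give a guarantee, but does not say how much improvement is possible. Tan (2006) also asked whether $Z$ has a super-efficient estimator, one with error of smaller order than $n^{-1/2}$, under general Metropolis-Hastings sampling.

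Our main result, Theorem 3, removes the restriction to independence samplers. For every geometrically ergodic sampler and every $\varphi\in L^2(p)$, a calibrated version of (1.2) is asymptotically normal with variance at most that of (1.1). The proposal densities need not be bounded, positive or smooth. Theorem 4 shows that no regular estimator does better in the model of Kong et al. Together, the two theorems give a necessary and sufficient condition for super-efficiency in that model. Some modification of (1.2) is necessary, as a three-state example shows.

Section 2 treats rejection sampling and settles a conjecture of Tan (2006) about Rao-Blackwellization. Section 3 contains the main results and three examples. Proofs are in the Appendix. Throughout, the asymptotic variance of an estimator refers to its limit law, and a normal law with variance zero is a point mass.

## 2. REJECTION SAMPLING

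Suppose that $q\le C\rho$ for a probability density $\rho$. Independent draws $y_t$ from $\rho$ are accepted with probability $\alpha(y_t)$, where $\alpha=q/(C\rho)$. Let $\chi_t$ indicate acceptance, and let $N$ be the time of the $l$th acceptance. The estimator of Casella and Robert (1996) is
$$\hat E_{\rm RB}(\varphi)=\frac1l\,E\Big[\sum_{t=1}^N\chi_t\varphi(y_t)\,\Big|\,N,y_1,\dots,y_N\Big].$$
Importance sampling from the same $N$ draws has asymptotic variance $l^{-1}E_p(\alpha\varphi^{\dagger2})$ (Tan 2006, Lemma 2). Tan conjectured that it is asymptotically as efficient as $\hat E_{\rm RB}$. It is in fact at least as efficient, and strictly more so unless $\varphi$ and $\alpha$ are uncorrelated under $p$.

**Theorem 1.** *Let $\varphi\in L^2(p)$ and $E_p(\alpha)<1$. As $l\to\infty$, $\sqrt l\,\{\hat E_{\rm RB}(\varphi)-E_p(\varphi)\}$ converges to a centered normal law with variance*
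$$E_p(\alpha\varphi^{\dagger2})+\frac{\operatorname{cov}_p^2(\varphi,\alpha)}{1-E_p(\alpha)}.$$

If $E_p(\alpha)=1$, the two estimators coincide.

For an illustration, take $\rho$ uniform on $(0,1)$, $q(y)=\varphi(y)=y$ and $C=1$. The asymptotic variances of importance sampling, Rao-Blackwellization and crude Monte Carlo are in the ratio $16:21:30$.

Table 1 of Tan (2006) concerns the mean of a gamma$(a,2a)$ target with a gamma$(2,4)$ proposal. There $\alpha p$ is proportional to the gamma$(2a-2,4a-4)$ density, which has the same mean $1/2$ as $p$. The covariance is therefore exactly zero, which explains why no difference appeared in that experiment.

## 3. METROPOLIS-HASTINGS SAMPLING

Let $P$ be the transition kernel of the chain. At stationarity, a proposal has density
$$\bar\rho(y)=\int\rho(y;x)p(x)\,d\mu_0(x).$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\bar\rho)$. The conditional expectation operator $T:L^2(\bar\rho)\to L^2(p)$ and its adjoint are the contractions
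$$Tv(x)=\int v(y)\rho(y;x)\,d\mu_0(y),\qquad T^*f(y)=\frac{\int f(x)\rho(y;x)p(x)\,d\mu_0(x)}{\bar\rho(y)}.$$
Let $\mathcal V$ be the null space of $T$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The elements of $\mathcal V$ are the directions in which the baseline measure can change without altering the total mass of the proposals. Define
$$\sigma_*^2(\varphi)=\big\|\Pi(\varphi^\dagger p/\bar\rho)\big\|^2,\qquad\tau_*^2=\big\|\Pi(q/\bar\rho)\big\|^2\tag{3.1}$$
whenever the functions being projected belong to $L^2(\bar\rho)$.

### 3.1 A VARIANCE INEQUALITY

Let $\sigma^2(\varphi)$ be the limit of $n$ times the variance of (1.1) for the stationary chain. The following inequality needs no rate of convergence.

**Theorem 2.** *For any sampler as in Section 1, if $\varphi\in L^2(p)$ and $\sigma^2(\varphi)<\infty$, then $\varphi^\dagger p/\bar\rho\in L^2(\bar\rho)$ and $\sigma_*^2(\varphi)\le\sigma^2(\varphi)$.*

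In the independence case, $\bar\rho=\rho$ and $\mathcal V$ consists of all functions in $L^2(\rho)$ with mean zero. Then $\sigma_*^2(\varphi)$ is the importance sampling variance, so Theorem 2 contains the comparisons of Tan and of Deligiannidis and Lee.

To attain $\sigma_*^2(\varphi)$, we assume that the chain is geometrically ergodic. For a reversible chain, this implies that there are $\lambda<1$ and $M<\infty$ with
$$\|Pf\|_{L^2(p)}\le\lambda\|f\|_{L^2(p)}\ \text{ if }E_p(f)=0,\qquad\int\|P^t(x,\cdot)-p\|_{\rm TV}\,p(x)\,d\mu_0(x)\le M\lambda^t\tag{3.2}$$
(Nummelin and Tuominen 1982; Roberts and Rosenthal 1997; Roberts and Tweedie 2001). We use geometric ergodicity only through (3.2).

**Lemma 1.** *If the chain is geometrically ergodic, then $q\le K\bar\rho$ almost everywhere for some finite $K$.*

From now on, $K$ denotes the smallest such constant. The estimator will not require $K$, $\lambda$, $M$ or $\bar\rho$.

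### 3.2 SUBSAMPLING AND CALIBRATION

We begin with the subsampling scheme of Tan (2006, sec. 3.1). Write $n=bm$ with $b$ even, dropping fewer than $2m$ final iterations if necessary. Arrange the output in $b$ rows:
$$x_{ij}=x_{(j-1)b+i-1},\qquad y_{ij}=y_{(j-1)b+i},\qquad1\le i\le b,\quad1\le j\le m.$$
Pair row $i$ with the row $i'$ for which $|i-i'|=b/2$. A bar over a row statistic denotes its average over the $b$ rows. Put
$$r_i(y)=\frac1m\sum_{j=1}^m\rho(y;x_{ij}).$$
Tan's estimate $\tilde\mu_i$ of the baseline measure from row $i$ gives mass $1/\{m\,r_i(y_{ij})\}$ to each $y_{ij}$. We modify it in two ways.

First, we record how far $\tilde\mu_i$ is from giving each proposal density total mass one. Fix functions $g_1,g_2,\dots$ with $|g_k|\le1$ whose span is dense in $L^2(p)$. The indicators of a countable generating algebra will do for every $p$, and their integrals need not be known. With $g=(g_1,\dots,g_m)^\top$, define
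$$\xi_i=\frac1m\sum_{j=1}^mg(x_{ij})\Big\{\int\rho(y;x_{ij})\,d\tilde\mu_i(y)-1\Big\}.$$

Second, we truncate the weights at a level $C$ and recover the lost mass from the states of the paired row. Let
$$w_i=(q/r_i)\wedge C,\qquad e_i=(1-Cr_i/q)_+,$$
with $w_i=C$ where $r_i=0$ and $e_i=0$ where $q=0$. Then $w_ir_i+e_iq=q$. For a function $\psi$, set
$$a_i(\psi)=\frac1m\sum_j\psi(y_{ij})w_i(y_{ij}),\qquad B(\psi)=\frac1n\sum_{i,j}\psi(x_{i'j})e_i(x_{i'j}).$$

Now carry out a ridge regression of $a_i(\psi)$ on $\xi_i$:
$$\hat\Sigma=\frac mb\sum_i\xi_i\xi_i^\top,\qquad\hat c=\frac mb\sum_i\xi_ia_i(\psi),\qquad\hat\beta=(\hat\Sigma+m^{-1}I)^{-1}\hat c.$$
With $A(\psi)=\bar a(\psi)-\hat\beta^\top\bar\xi$, the *calibrated estimators* are
$$\hat Z=\frac{A(1)}{1-B(1)},\qquad\hat E(\varphi)=\frac{A(\varphi)}{\hat Z}+B(\varphi).\tag{3.3}$$
They may be defined arbitrarily if a denominator vanishes. Otherwise $\hat E$ is linear and $\hat E(1)=1$, so one set of weights serves all integrands.

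The level $C$ is chosen from the data. Let
$$\hat d=\frac1n\sum_{i,j}\{1-r_{i'}(y_{ij})/r_i(y_{ij})\}_+ .$$
Take the smallest $C\in\{2^k:k\in\mathbb Z\}$ for which
$$B(1)\le\hat d^{1/2}+m^{-1},\tag{3.4}$$
or $C=1$ if there is no smallest one.

**Theorem 3.** *Suppose that the chain is geometrically ergodic, that the law of $x_t$ tends to $p$ in total variation, and that $\varphi\in L^2(p)$. Let $m\to\infty$ and $m^8/n\to0$. Then*
$$\hat E(\varphi)-E_p(\varphi)=\frac1n\sum_{t=1}^n\Pi(\varphi^\dagger p/\bar\rho)(y_t)+o_P(n^{-1/2}),$$
$$\hat Z-Z=\frac1n\sum_{t=1}^n\Pi(q/\bar\rho)(y_t)+o_P(n^{-1/2}).$$
*The two estimators are asymptotically normal with variances $\sigma_*^2(\varphi)/n$ and $\tau_*^2/n$. In particular, the asymptotic variance of $\hat E(\varphi)$ is at most that of the ergodic average (1.1).*

The condition on the law of $x_t$ holds for $p$-almost every starting point. Computing (3.3) takes at most $3nm$ evaluations of proposal densities and no evaluations of $q$ beyond those made by the sampler. The factor $m$ may grow arbitrarily slowly. In the independence case $\xi_i=0$, and for any $C$ with $q\le C\rho$ the estimator $\hat E(\varphi)$ is exactly importance sampling.

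Each ingredient has a precedent. Mixture components were used as control variates for independent samples by Owen and Zhou (2000), and were given a likelihood interpretation by Tan (2004). Portier and Segers (2019) let the number of control variates grow. Truncated weights were studied by Ionides (2008). Without the regression term, $\hat Z$ is a bridge sampling estimator (Bennett 1976; Meng and Wong 1996).

### 3.3 OPTIMALITY AND SUPER-EFFICIENCY

In the model of Kong et al. (2003) and Tan (2006), the functions $q$, $\rho$ and $\varphi$ are known and the baseline measure $\mu$ is not. Under $\mu$, the proposal $y_t$ has distribution proportional to $\rho(\cdot\,;x_{t-1})\,d\mu$, and the acceptance step is unchanged. We draw $x_0$ from $p$ for every $\mu$. The quantities to be estimated are
$$Z(\mu)=\int q\,d\mu,\qquad\theta(\mu)=\int\varphi q\,d\mu\big/Z(\mu).$$

For $v\in\mathcal V$, $z\in\mathbb R$ and large $n$, consider
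$$d\mu_{n,z}=\{1+zn^{-1/2}v^{(n)}\}\,d\mu_0,\qquad v^{(n)}=v\,1_{|v|\le n^{1/4}}.$$
If $v$ is bounded, then eventually $\int\rho(y;x)\,d\mu_{n,z}(y)=1$ for $p$-almost every $x$, so the perturbed process is again an exact Metropolis-Hastings sampler. For unbounded $v$, this identity holds with an error $o(n^{-1/2})$ in $L^2(p)$.

An estimator $S_n$, computed from the first $n$ iterations, is *regular* if, for every $v\in\mathcal V$, the law of $\sqrt n\{S_n-\theta(\mu_{n,z})\}$ under $\mu_{n,z}$ has a limit that does not depend on $z$. The definition for $Z(\mu)$ is the same.

**Theorem 4.** *Under the conditions of Theorem 3, $\hat E(\varphi)$ is regular. The limit law of every regular estimator of $\theta(\mu)$ is the convolution of the centered normal law with variance $\sigma_*^2(\varphi)$ and another distribution. Moreover, with $v=\Pi(\varphi^\dagger p/\bar\rho)$, every estimator $S_n$ satisfies*
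$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|z|\le R}\,n\,E_{\mu_{n,z}}\{S_n-\theta(\mu_{n,z})\}^2\ge\sigma_*^2(\varphi).$$
*The same statements hold for $\hat Z$ and $Z(\mu)$, with $\tau_*^2$ and $v=\Pi(q/\bar\rho)$.*

Theorems 3 and 4 answer Tan's question for geometrically ergodic samplers. *A regular estimator of $Z$ with error $o_P(n^{-1/2})$ exists if and only if $\int vq=0$ for all $v\in\mathcal V$, and $\hat Z$ is then such an estimator.* The condition holds when no proposal is ever rejected, since $q/\bar\rho$ is then constant. This is the situation in which Kong et al. (2003) observed super-efficiency.

The lower bound is specific to this model. Methods that exploit further properties of Lebesgue measure, such as integration by parts (Oates, Girolami, and Chopin 2017), need not be regular here and can do better at $\mu_0$. Information bounds in a different model, for Gibbs samplers with an unknown target, were derived by Greenwood, McKeague, and Wefelmeyer (1998).

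### 3.4 EXAMPLES

#### 3.4.1 Failure Without Calibration

Let $\mathcal X=\{-1,0,1\}$ with counting measure, $q\equiv1$, $\varphi(x)=x$ and $0<\epsilon<1/2$. From $x=\pm1$, propose $-x$ with probability $1-\epsilon$ and $0$ with probability $\epsilon$. From $0$, propose $\pm1$ with probability $1/2$ each. The chain is irreducible and aperiodic, and $P\varphi=-(1-\epsilon)\varphi$. Hence
$$\sigma^2(\varphi)=\frac{2\epsilon}{3(2-\epsilon)}.$$

The estimator (1.2) replaces $\mu_0(\{y\})=1$ by
$$1+\sum_t\{1_{y_t=y}-\rho(y;x_{t-1})\}\Big/\sum_t\rho(y;x_{t-1}).$$
The numerator is a martingale and the denominator is $n\bar\rho(y)\{1+o_P(1)\}$. Therefore
$$\tilde E(\varphi)=\frac1n\sum_t\{h(y_t)-Th(x_{t-1})\}+o_P(n^{-1/2}),\qquad h(y)=\frac{y}{3/2-\epsilon}.$$
By the martingale central limit theorem, $n$ times its asymptotic variance is
$$\frac{1+2\epsilon(1-\epsilon)}{3(3/2-\epsilon)^2}.$$
As $\epsilon\to0$ this tends to $4/27$, while $\sigma^2(\varphi)\to0$. Thus Tan's comparison fails for (1.2) by an unbounded factor. In contrast, the proposal matrix is nonsingular, so $\mathcal V=\{0\}$ and the calibrated estimator has asymptotic variance zero.

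#### 3.4.2 Normal Proposals

Let $\mu_0$ be Lebesgue measure on $\mathbb R^d$, and let $\rho(\cdot\,;x)$ be normal with mean $\eta(x)$ and a fixed nonsingular variance $V$. Assume that the law of $\eta(x)$ under $p$ is not singular with respect to Lebesgue measure. The random walk, $\eta(x)=x$, always satisfies this.

If $v\in\mathcal V$, the Laplace transform of $v(y)\exp(-y^\top V^{-1}y/2)$ converges absolutely and vanishes at $V^{-1}\eta(x)$ for $p$-almost every $x$. It therefore does so on a set of positive Lebesgue measure. The region of absolute convergence is convex, so its boundary is null. The transform is real analytic in the interior and must vanish there identically. Hence $v=0$.

Thus $\mathcal V=\{0\}$. Whenever such a sampler is geometrically ergodic, *both $\hat Z$ and $\hat E(\varphi)$ have error $o_P(n^{-1/2})$, for every $\varphi\in L^2(p)$.* The step size is fixed, and $\varphi$ need not be smooth.

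A symmetric random walk sampler with a normal target is geometrically ergodic if its increment density is bounded away from zero near the origin (Jarner and Hansen 2000). The conclusion therefore covers the example in Section 3.3.1 of Tan (2006).

#### 3.4.3 Uniform Proposals

Let $\mu_0$ be Lebesgue measure on $\mathbb R$, let $q>0$, and let $\rho(\cdot\,;x)$ be uniform on $(x-\delta,x+\delta)$. Assume geometric ergodicity.

The density $\bar\rho$ is positive and continuous, so every $v\in L^2(\bar\rho)$ is locally integrable. Differentiating $Tv=0$ shows that $\mathcal V$ consists of the $2\delta$-periodic functions in $L^2(\bar\rho)$ with zero integral over a period. Since $\sum_k\bar\rho(y+2k\delta)=1/(2\delta)$, the functions $e^{\mathrm i\pi ky/\delta}$, $k\ne0$, form an orthonormal basis of the complexification of $\mathcal V$. Consequently,
$$\sigma_*^2(\varphi)=\sum_{k\ne0}\big|E_p\{\varphi^\dagger(x)e^{\mathrm i\pi kx/\delta}\}\big|^2,\qquad\tau_*^2=Z^2\sum_{k\ne0}\big|E_p(e^{\mathrm i\pi kx/\delta})\big|^2.$$

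For a standard normal target, $\tau_*^2=2Z^2\sum_{k\ge1}e^{-\pi^2k^2/\delta^2}>0$. No regular estimator of $Z$ is then super-efficient, whatever the value of $\delta$. Here $\Pi(q/\bar\rho)$ is bounded, so the perturbations in Theorem 4 are exact samplers. For the same target, Tan's question thus has a positive answer with normal increments and a negative one with uniform increments.

## 4. SUMMARY

For a geometrically ergodic Metropolis-Hastings sampler with proposal densities and a square-integrable function, the projections (3.1) give the smallest asymptotic variances available to regular estimators when the baseline measure is unknown. The calibrated estimators attain them, and the ergodic average never has a smaller asymptotic variance. Tan's comparison for independence samplers is the special case in which the projection leaves $\varphi^\dagger p/\rho$ unchanged.

These are first-order results about limit laws. We have not proved convergence of mean squared errors, a specific rate in the super-efficient case, or attainment of the bound without geometric ergodicity. The sample size needed to approach the limit may be large, particularly in high dimension.

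## APPENDIX

**Proof of Theorem 1:** Write $\alpha_t=\alpha(y_t)$. Given $N,y_1,\dots,y_N$, we have $\chi_N=1$, and $\chi_1,\dots,\chi_{N-1}$ are independent Bernoulli variables conditioned to have sum $l-1$. Let $\pi_t$ be the conditional mean of $\chi_t$. This is rejective sampling in the sense of Hájek (1964), whose approximation of $\pi_t$ we derive in the form needed. Define
$$\alpha_t(z)=\frac{\alpha_te^z}{1-\alpha_t+\alpha_te^z},\qquad H(z)=\sum_{t<N}\alpha_t(z),\qquad R=l-1-H(0)=\sum_{t<N}(\chi_t-\alpha_t).$$

The law of large numbers gives $N/l\to C/Z$ and $H'(0)/l\to E_p(1-\alpha)>0$. Anscombe's central limit theorem for random sums gives $R=O_P(\sqrt l)$. Also $|H''|\le N$. With probability tending to one, there are therefore $z_-<z_+$ such that
$$H(z_\pm)=l-1\pm2,\qquad z_\pm=R/H'(0)+O_P(l^{-1}).$$

Replacing every $\alpha_t$ by $\alpha_t(z)$ does not change the conditional law. Let $W$ be the unconditioned sum of the tilted Bernoulli variables other than the $t$th. Then
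$$\pi_t=\frac{\alpha_t(z)\operatorname{pr}(W=l-2)}{\alpha_t(z)\operatorname{pr}(W=l-2)+\{1-\alpha_t(z)\}\operatorname{pr}(W=l-1)}.$$
A sum of independent Bernoulli variables is unimodal, with its modes within one of its mean (Darroch 1964). At $z_+$ we have $EW\ge l$, so $\operatorname{pr}(W=l-2)\le\operatorname{pr}(W=l-1)$. At $z_-$ we have $EW\le l-3$, and the inequality is reversed. Thus $\alpha_t(z_-)\le\pi_t\le\alpha_t(z_+)$.

Since $|\alpha_t''(z)|\le\alpha_te^{|z|}$, it follows that
$$\pi_t=\alpha_t+\alpha_t(1-\alpha_t)R/H'(0)+\alpha_tO_P(l^{-1})$$
uniformly in $t<N$. Now use $\sum_{t<N}\pi_t=l-1$, $y_N\sim p$ and the law of large numbers:
$$l\{\hat E_{\rm RB}(\varphi)-E_p(\varphi)\}=\sum_{t<N}\{\alpha_t\varphi^\dagger(y_t)+\kappa(\chi_t-\alpha_t)\}+o_P(\sqrt l),\qquad\kappa=-\frac{\operatorname{cov}_p(\varphi,\alpha)}{E_p(1-\alpha)}.$$
The summands come from an iid sequence with mean zero and variance $(Z/C)\{E_p(\alpha\varphi^{\dagger2})+\kappa^2E_p(1-\alpha)\}$. Anscombe's theorem completes the proof. $\square$

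**Proof of Theorem 2:** We use the resolvent approximation of Kipnis and Varadhan (1986). Reversibility then removes the solution of the Poisson equation from a covariance, a device also used by Dellaportas and Kontoyiannis (2012).

Take the chain to be stationary, and let $\nu$ be the spectral measure of $\varphi^\dagger$ for the self-adjoint operator $P$. Then $\sigma^2(\varphi)=\int(1+t)/(1-t)\,d\nu(t)$, so $\nu(\{1\})=0$. For $\epsilon>0$, put
$$G=(1+\epsilon-P)^{-1}\varphi^\dagger,\qquad f_\epsilon=(I-P)G,$$
$$\Delta=G(x_1)-G(x_0),\qquad D=\Delta+f_\epsilon(x_0)=G(x_1)-PG(x_0).$$
The spectral theorem gives $f_\epsilon\to\varphi^\dagger$ in $L^2(p)$ as $\epsilon\to0$, and
$$ED^2=\int\frac{1-t^2}{(1+\epsilon-t)^2}\,d\nu(t)\le\sigma^2(\varphi),\qquad E\Delta^2=ED^2+E_p(f_\epsilon^2)\le\sigma^2(\varphi)+\operatorname{var}_p(\varphi).$$

An accepted move from $x$ to $y$ has the symmetric density $S(x,y)=p(x)\rho(y;x)\wedge p(y)\rho(x;y)$, and $\Delta=0$ on rejection. For bounded $v$, symmetry gives
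$$E\{\Delta\,v(y_1)\}=\iint S(y,x)\{G(y)-G(x)\}v(y)\,d\mu_0(x)\,d\mu_0(y)=\int vf_\epsilon p.$$
Hence $f_\epsilon p=h_\epsilon\bar\rho$ almost everywhere, where $h_\epsilon(y_1)=E(\Delta\mid y_1)$.

Let $\epsilon\to0$. Then $\varphi^\dagger p$ vanishes almost everywhere on $\{\bar\rho=0\}$, and $h_\epsilon\to h=\varphi^\dagger p/\bar\rho$ in $L^1(\bar\rho)$. Because $\|h_\epsilon\|^2\le E\Delta^2$ is bounded, $h\in L^2(\bar\rho)$ and $h_\epsilon\to h$ weakly in that space.

For $v\in\mathcal V$ we have $E\{v(y_1)\mid x_0\}=0$, and so
$$\langle h_\epsilon,v\rangle=E\{\Delta v(y_1)\}=E\{Dv(y_1)\}\le\sigma(\varphi)\|v\|.$$
Pass to the limit and take $v=\Pi h$. $\square$

**Proof of Lemma 1:** Write $p(F)$ and $\bar\rho(F)$ for the probabilities of a set $F$. For the stationary chain, (3.2) gives
$$\bar\rho(F)\ge\operatorname{pr}(x_0\notin F,\ x_1\in F)\ge(1-\lambda)p(F)\{1-p(F)\}.$$
The set $F_k=\{p>k\bar\rho\}$ satisfies $\bar\rho(F_k)\le p(F_k)/k$. Therefore either $p(F_k)=0$ or $p(F_k)\ge1-1/\{k(1-\lambda)\}$.

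If the second alternative held for every $k$, then $p(\bar\rho=0)=1$. Since $\bar\rho(y_1)>0$ almost surely, no proposal would ever be accepted. This contradicts (3.2), because $p$ is not a point mass. Hence $p(F_k)=0$ for some $k$. As $p>0$ on $F_k$, we also have $\mu_0(F_k)=0$. $\square$

**Proof of Theorem 3:** Until Step 6, fix a nonrandom $C\ge K$ and a function $\psi\in L^2(p)$. Put
$$w_0=q/\bar\rho,\qquad h=\psi w_0,\qquad v=\Pi h,\qquad\bar v=\frac1n\sum_tv(y_t).$$
Here $w_0=0$ where $\bar\rho=0$, and $h\in L^2(\bar\rho)$ by Lemma 1. We shall prove
$$A(\psi)+ZB(\psi)=\int\psi q+\bar v+o_P(n^{-1/2}),\qquad B(\psi)=o_P(1).\tag{A.1}$$

*Step 1: Independent segments.* Cut the run into $2m$ consecutive segments of $b/2$ iterations. For $i\le b/2$, row $i$ holds the $i$th pair $(x_{t-1},y_t)$ of each odd segment, and row $i'$ holds that of each even segment. In Steps 1–3 we work in the *ideal model*, where the segments are independent stationary runs. We use three facts about it.

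(a) The states of a row are iid from $p$, and given them the proposals of that row are independent. Hence, for a function $f$ that may depend on those states, $m^{-1}\sum_jf(y_{ij})$ has conditional mean $\int fr_i$ and conditional variance at most $m^{-1}\int f^2r_i$.

(b) Let $\zeta_i$ be the same square-integrable function of row $i$ for each $i$, with mean zero given the states of that row. In each half of the array the $\zeta_i$ are martingale differences, and the two halves are independent. Thus $E\bar\zeta^2=E\zeta_1^2/b$.

(c) Let $\zeta_i$ be the same square-integrable function of the ordered pair of rows $(i,i')$ for each $i$. Then $\operatorname{var}\bar\zeta\le L\operatorname{var}(\zeta_1)/b$, where $L$ depends only on $\lambda$. Indeed, the product kernel $P^{\otimes2m}$ has norm at most $\lambda$ on mean-zero functions. Within each half of the array, the correlation at lag $k\ge1$ is therefore at most $\lambda^{k-1}$ in absolute value.

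*Step 2: Limits for one row.* Omit the row index from $r$, $w$ and $e$. For almost every $y$, $r(y)$ is an average of iid nonnegative variables with finite mean $\bar\rho(y)$. Thus $\omega_m(y)=E|r(y)-\bar\rho(y)|$ tends to zero and is at most $2\bar\rho(y)$. Since $w_0\le C$,
$$|w-w_0|\,r\le w_0|r-\bar\rho|,\qquad eq=(q-Cr)_+\le w_0(\bar\rho-r)_+.\tag{A.2}$$
Also $|w-w_0|\le C$, $e\le1$ and $\psi^2w_0\omega_m\le2\psi^2q$. Dominated convergence gives
$$E\int\psi^2(w-w_0)^2r\to0,\qquad E\int\psi^2e^2p\to0.\tag{A.3}$$

For bounded $f$, define $f_m(y)=\sum_jf(x_{1j})\rho(y;x_{1j})/\{mr(y)\}$, with $0/0=0$. Both $f_m$ and $T^*f$ are bounded by $\sup|f|$. Moreover,
$$\{f_m(y)-T^*f(y)\}r(y)=\frac1m\sum_j\{f(x_{1j})-T^*f(y)\}\rho(y;x_{1j})$$
is an average of integrable iid variables with mean zero. Its expected absolute value tends to zero and is at most $2\sup|f|\,\bar\rho(y)$. By dominated convergence,
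$$E\int(f_m-T^*f)^2r\to0.\tag{A.4}$$

*Step 3: A nonrandom regression coefficient.* For $f=\gamma^\top g$, interchanging the sums in the definition of $\xi_1$ gives
$$\gamma^\top\xi_1=\frac1m\sum_jf_m(y_{1j})-\int f_mr.$$
By (a), $\xi_1$ has conditional mean zero and $E|\xi_1|^2\le1$. Each coordinate is bounded by 2, so $|\xi_1|^2\le4m$.

Let $v_i=m^{-1}\sum_jv(y_{ij})$. Since $Tv=0$, it has conditional mean zero, and
$$E(v_1\gamma^\top\xi_1\mid\text{states})=\frac1m\int vf_mr=\frac1{m^2}\sum_jf(x_{1j})Tv(x_{1j})=0.\tag{A.5}$$

Put $a_i^0=a_i(\psi)-\int\psi w_ir_i$, $\Sigma=mE(\xi_1\xi_1^\top)$ and $c=mE\{\xi_1a_1(\psi)\}$. By (A.5), the vector $\beta=(\Sigma+m^{-1}I)^{-1}c$ minimizes
$$J(\gamma)=mE(a_1^0-v_1-\gamma^\top\xi_1)^2+|\gamma|^2/m.$$
Fix a finite vector $\gamma$, padded with zeros as $m$ grows, and let $f=\gamma^\top g$. By (a), (A.3), (A.4) and $Er=\bar\rho$,
$$\limsup J(\beta)\le\lim E\int(\psi w-v-f_m)^2r=\|h-v-T^*f\|^2.$$
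Now $h-v$ lies in $\mathcal V^\perp$, the closure of the range of $T^*$, and the span of the $g_k$ is dense in $L^2(p)$. The right side can therefore be made arbitrarily small. Hence $J(\beta)\to0$, and in particular $|\beta|=o(\sqrt m)$.

Because $w_ir_i+e_iq=q$, we have the exact identity
$$\begin{aligned}\bar a(\psi)-\beta^\top\bar\xi+ZB(\psi)-\int\psi q-\bar v={}&\frac1b\sum_i(a_i^0-v_i-\beta^\top\xi_i)\\&+\frac Zb\sum_i\Big\{\frac1m\sum_j\psi(x_{i'j})e_i(x_{i'j})-\int\psi e_ip\Big\}.\end{aligned}$$
By (b), the first term on the right has second moment at most $J(\beta)/n$. Rows $i$ and $i'$ are independent, so each expression in braces has mean zero and variance at most $m^{-1}E\int\psi^2e^2p$. By (c) and (A.3), the second term has second moment $o(1/n)$. Also $E|B(\psi)|\le E\int|\psi|ep\to0$. Therefore
$$\bar a(\psi)-\beta^\top\bar\xi+ZB(\psi)=\int\psi q+\bar v+o_P(n^{-1/2}),\qquad B(\psi)=o_P(1).\tag{A.6}$$

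Next, (a) gives $Ea_1^2(\psi)\le(\int|\psi|q)^2+C\int\psi^2q$, and we have $E|\xi_1|^4\le4m$. Apply (b) to each coordinate of $\bar\xi$, and (c) to each entry of $\hat\Sigma$ and $\hat c$. With Euclidean and Frobenius norms,
$$|\bar\xi|=O_P(\sqrt{m/n}),\qquad|\hat\Sigma-\Sigma|+|\hat c-c|=O_P(m^2/\sqrt n).\tag{A.7}$$

*Step 4: The actual chain.* Let $s=\lceil\log^2n\rceil$, and delete the first $s$ pairs of each segment. The joint law of the remaining pairs differs in total variation from its ideal counterpart by at most
$$\|\operatorname{law}(x_s)-p\|_{\rm TV}+2mM\lambda^s\to0.$$
To see this, first replace the law of $x_s$ by $p$. Then apply the Markov property and the second part of (3.2) at each later gap.

The actual and ideal arrays can thus be coupled so that, with probability tending to one, they agree outside the $2s$ *early* rows $1,\dots,s$ and $b/2+1,\dots,b/2+s$. This set of rows is closed under pairing.

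We bound the contribution of the early rows in either array. Because $w_i(y_{ij})\le m\,q(y_{ij})/\rho(y_{ij};x_{ij})$, we have $E|a_i(\psi)|\le m\int|\psi|q$ from any starting point. The bound $|\xi_i|\le2\sqrt m$ is deterministic, and the summands of $\hat d$ lie in $[0,1]$.

The sums of $|\psi(x_{ij})|$ and $|v(y_{ij})|$ over the early rows are $O_P(sm)$. At stationarity this is Markov's inequality. In general, the chain after a large fixed time is arbitrarily close in total variation to a stationary chain, and only finitely many terms precede that time.

It follows that the early rows contribute $O_P(sm^{7/2}/n)=o_P(n^{-1/2})$ to each of
$$\bar a(\psi),\quad\bar\xi,\quad\beta^\top\bar\xi,\quad\hat\Sigma,\quad\hat c,\quad B(\psi),\quad\bar v,\quad\hat d.$$
These bounds do not depend on $C$. Hence (A.6) and (A.7) hold for the actual chain, with $\beta$, $\Sigma$ and $c$ still defined in the ideal model.

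*Step 5: The estimated coefficient.* We have
$$\hat\beta-\beta=(\hat\Sigma+m^{-1}I)^{-1}\{\hat c-c-(\hat\Sigma-\Sigma)\beta\}.$$
The inverse has operator norm at most $m$, so (A.7) gives $|\hat\beta-\beta|=O_P(m^{7/2}/\sqrt n)$. Therefore $(\hat\beta-\beta)^\top\bar\xi=O_P(m^4/n)=o_P(n^{-1/2})$. Together with (A.6), this proves (A.1).

*Step 6: The truncation level.* Let $C_0$ be the smallest power of two with $C_0\ge K$. We show that (3.4) selects $C_0$ with probability tending to one.

In the ideal model, $\hat d$ has mean $d_m=E\int(r_1-r_{1'})_+$, and $B(1)$ has mean $Z^{-1}E\int(q-Cr)_+$. By Jensen's inequality and the triangle inequality,
$$E\int(\bar\rho-r)_+\le d_m\le2\int\omega_m\to0.$$
At $C=C_0$, (A.2) shows that the mean of $B(1)$ is at most $(K/Z)d_m$. At $C=C_0/2$, Jensen's inequality shows that it is at least $Z^{-1}\int(q-C_0\bar\rho/2)_+$. This is a positive constant because $C_0/2<K$.

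By (c) and Step 4, $\hat d$ and these two values of $B(1)$ differ from their ideal means by $O_P(b^{-1/2})=o_P(1/m)$. Thus $\hat d\to0$ in probability, and $B(1)\le(K/Z)\hat d+o_P(1/m)$ at $C_0$. With probability tending to one, (3.4) holds at $C_0$ and fails at $C_0/2$. Since $B(1)$ is nonincreasing in $C$, the claim follows. So (A.1) also holds with the data-driven level.

*Step 7: Conclusion.* From (3.3) and linearity,
$$\hat Z-Z=\frac{A(1)+ZB(1)-Z}{1-B(1)},\qquad\hat E(\varphi)-E_p(\varphi)=\frac{A(\varphi^\dagger)+ZB(\varphi^\dagger)+(\hat Z-Z)B(\varphi^\dagger)}{\hat Z}.$$
For $v\in\mathcal V$ and the stationary chain, $v(y_t)$ is a stationary ergodic sequence of square-integrable martingale differences. Hence $\sqrt n\,\bar v$ is asymptotically normal with variance $\|v\|^2$ (Billingsley 1961). Convergence in total variation extends this to the given starting law.

Applying (A.1) with $\psi=1$ and then with $\psi=\varphi^\dagger$ gives both expansions and both limit laws. The comparison with (1.1) is Theorem 2, since (3.2) makes $\sigma^2(\varphi)$ finite. $\square$

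**Proof of Theorem 4:** Fix $v\in\mathcal V$. The log likelihood ratio of $\mu_{n,z}$ against $\mu_0$ is
$$\Lambda_n=\sum_{t=1}^n\Big[\log\{1+zn^{-1/2}v^{(n)}(y_t)\}-\log\{1+zn^{-1/2}Tv^{(n)}(x_{t-1})\}\Big].$$
All arguments of the logarithms are within $|z|n^{-1/4}$ of one. Under $\mu_0$, Taylor expansion gives
$$\Lambda_n=\frac z{\sqrt n}\sum_t\{v^{(n)}(y_t)-Tv^{(n)}(x_{t-1})\}-\frac{z^2}{2n}\sum_t\big[\{v^{(n)}(y_t)\}^2-\{Tv^{(n)}(x_{t-1})\}^2\big]+o_P(1).$$
The first term differs from $zn^{-1/2}\sum_tv(y_t)$ by a martingale whose second moment is at most $z^2\|v^{(n)}-v\|^2\to0$. For the second term, use the ergodic theorem, $v^{(n)}\to v$ in $L^2(\bar\rho)$, and $Tv^{(n)}\to0$ in $L^2(p)$. We obtain
$$\Lambda_n=\frac z{\sqrt n}\sum_tv(y_t)-\frac{z^2}2\|v\|^2+o_P(1).\tag{A.8}$$
The experiments are thus locally asymptotically normal with information $\|v\|^2$. Direct calculation gives
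$$\sqrt n\{\theta(\mu_{n,z})-\theta(\mu_0)\}\to z\langle\varphi^\dagger p/\bar\rho,v\rangle,\qquad\sqrt n\{Z(\mu_{n,z})-Z\}\to z\langle q/\bar\rho,v\rangle.\tag{A.9}$$

Let $h$ denote $\varphi^\dagger p/\bar\rho$ or $q/\bar\rho$, as appropriate. By Theorem 3, (A.8) and Le Cam's third lemma, passing from $\mu_0$ to $\mu_{n,z}$ shifts the limit law of the calibrated estimator by $z\langle\Pi h,v\rangle=z\langle h,v\rangle$. This equals the shift in (A.9), which proves regularity.

Finally, we apply the convolution and local asymptotic minimax theorems (van der Vaart and Wellner 1996, Theorems 3.11.2 and 3.11.5). Consider a one-parameter locally asymptotically normal family with information $\mathcal I>0$, and an estimand with local derivative $\dot\kappa$. These theorems state that every regular limit law has the centered normal law with variance $\dot\kappa^2/\mathcal I$ as a convolution factor, and that the local asymptotic minimax quadratic risk is at least $\dot\kappa^2/\mathcal I$.

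With $v=\Pi h\ne0$, we have $\mathcal I=\dot\kappa=\|\Pi h\|^2$, so the bound is $\|\Pi h\|^2$. If $\Pi h=0$, the two lower bounds are trivial. $\square$

## REFERENCES

- Bennett, C. H. (1976), "Efficient Estimation of Free Energy Differences From Monte Carlo Data," *Journal of Computational Physics*, 22, 245–268.
- Billingsley, P. (1961), "The Lindeberg-Lévy Theorem for Martingales," *Proceedings of the American Mathematical Society*, 12, 788–792.
- Casella, G., and Robert, C. P. (1996), "Rao-Blackwellisation of Sampling Schemes," *Biometrika*, 83, 81–94.
- Darroch, J. N. (1964), "On the Distribution of the Number of Successes in Independent Trials," *The Annals of Mathematical Statistics*, 35, 1317–1321.
- Deligiannidis, G., and Lee, A. (2018), "Which Ergodic Averages Have Finite Asymptotic Variance?" *The Annals of Applied Probability*, 28, 2309–2334.
- Dellaportas, P., and Kontoyiannis, I. (2012), "Control Variates for Estimation Based on Reversible Markov Chain Monte Carlo Samplers," *Journal of the Royal Statistical Society, Series B*, 74, 133–161.
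- Delmas, J.-F., and Jourdain, B. (2009), "Does Waste Recycling Really Improve the Multi-Proposal Metropolis-Hastings Algorithm? An Analysis Based on Control Variates," *Journal of Applied Probability*, 46, 938–959.
- Douc, R., and Robert, C. P. (2011), "A Vanilla Rao-Blackwellization of Metropolis-Hastings Algorithms," *The Annals of Statistics*, 39, 261–277.
- Greenwood, P. E., McKeague, I. W., and Wefelmeyer, W. (1998), "Information Bounds for Gibbs Samplers," *The Annals of Statistics*, 26, 2128–2156.
- Hájek, J. (1964), "Asymptotic Theory of Rejective Sampling With Varying Probabilities From a Finite Population," *The Annals of Mathematical Statistics*, 35, 1491–1523.
- Ionides, E. L. (2008), "Truncated Importance Sampling," *Journal of Computational and Graphical Statistics*, 17, 295–311.
- Jarner, S. F., and Hansen, E. (2000), "Geometric Ergodicity of Metropolis Algorithms," *Stochastic Processes and Their Applications*, 85, 341–361.
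- Kipnis, C., and Varadhan, S. R. S. (1986), "Central Limit Theorem for Additive Functionals of Reversible Markov Processes and Applications to Simple Exclusions," *Communications in Mathematical Physics*, 104, 1–19.
- Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003), "A Theory of Statistical Models for Monte Carlo Integration" (with discussion), *Journal of the Royal Statistical Society, Series B*, 65, 585–618.
- Meng, X.-L., and Wong, W. H. (1996), "Simulating Ratios of Normalizing Constants via a Simple Identity: A Theoretical Exploration," *Statistica Sinica*, 6, 831–860.
- Mengersen, K. L., and Tweedie, R. L. (1996), "Rates of Convergence of the Hastings and Metropolis Algorithms," *The Annals of Statistics*, 24, 101–121.
- Nummelin, E., and Tuominen, P. (1982), "Geometric Ergodicity of Harris Recurrent Markov Chains With Applications to Renewal Theory," *Stochastic Processes and Their Applications*, 12, 187–202.
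- Oates, C. J., Girolami, M., and Chopin, N. (2017), "Control Functionals for Monte Carlo Integration," *Journal of the Royal Statistical Society, Series B*, 79, 695–718.
- Owen, A., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," *Journal of the American Statistical Association*, 95, 135–143.
- Portier, F., and Segers, J. (2019), "Monte Carlo Integration With a Growing Number of Control Variates," *Journal of Applied Probability*, 56, 1168–1186.
- Roberts, G. O., and Rosenthal, J. S. (1997), "Geometric Ergodicity and Hybrid Markov Chains," *Electronic Communications in Probability*, 2, 13–25.
- Roberts, G. O., and Tweedie, R. L. (2001), "Geometric $L^2$ and $L^1$ Convergence Are Equivalent for Reversible Markov Chains," *Journal of Applied Probability*, 38A, 37–41.
- Rudolf, D., and Sprungk, B. (2020), "On a Metropolis-Hastings Importance Sampling Estimator," *Electronic Journal of Statistics*, 14, 857–889.
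- Schuster, I., and Klebanov, I. (2021), "Markov Chain Importance Sampling—A Highly Efficient Estimator for MCMC," *Journal of Computational and Graphical Statistics*, 30, 260–268.
- Tan, Z. (2004), "On a Likelihood Approach for Monte Carlo Integration," *Journal of the American Statistical Association*, 99, 1027–1036.
- Tan, Z. (2006), "Monte Carlo Integration With Acceptance-Rejection," *Journal of Computational and Graphical Statistics*, 15, 735–752.
- Tan, Z. (2008), "Monte Carlo Integration With Markov Chain," *Journal of Statistical Planning and Inference*, 138, 1967–1980.
- van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
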